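\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{sch}[theorem]{Scheme}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\Delta t}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Smoothness and Error Expansions of All Orders for the Discrete Recursive
Method: Degenerate Control-Affine Problems under a Hessian Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study the discrete recursive method of Hu and Jiang for
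stochastic optimal control problems whose diffusion coefficient is controlled
and may be arbitrarily degenerate. The dynamics are affine in an unconstrained
control. The data are smooth, with coefficients bounded and costs Lipschitz in
the state. About the solution we assume only that the value function is
$C^{1,1}$ in space and that its Hessian obeys a one-sided bound which keeps the
Hamiltonian uniformly convex in the control. This holds on every horizon for a
class of convex problems. We prove that the time-discrete scheme is solvable for
small steps, and that all derivatives of its solution are bounded independently
of the step and of the dimensions. It follows that the value function and the
optimal feedback are $C^\infty$, and that the computed feedback, adjoint
variables and cost have expansions to every order in the step. Richardson
extrapolation then gives approximations of any prescribed order.

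\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space
satisfying the usual conditions. For $(t,x)\in[0,T]\times\R^n$ we are concerned
with the controlled equation
\begin{equation}\label{sde}
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x,
\end{equation}
and with the cost and the value function
\begin{equation}\label{cost}
J(t,x;u)=\E\Big[\int_t^Tf(s,X_s,u_s)\,ds+h(X_T)\Big],\qquad
V(t,x)=\inf_uJ(t,x;u).
\end{equation}
The infimum runs over progressively measurable $\R^m$-valued processes with
$\E\int_t^T|u_s|^2ds<\infty$. The matrix $\sigma\in\R^{n\times d}$ depends on
the control, and nothing is assumed about its rank.

Hu and Jiang \cite{HJ} derived a discrete stochastic maximum principle for this
problem. From it they obtained a backward recursion for the feedback control and
the adjoint variables; see \cite{FZZ,GLTZZ} for related algorithms. They proved
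that the resulting cost converges with order one. Their theorem assumes that the
optimal control is a feedback with more than four bounded derivatives. It also
assumes that the \emph{computed} feedbacks and adjoint fields have four bounded
derivatives, and the proof uses these bounds uniformly in the step. This leaves
two questions. Are such assumptions true? And is order one all that the
recursion can deliver?

Similar assumptions occur elsewhere. Piecewise constant controls converge with
order at least $1/4$ for Lipschitz data \cite{K99,JPR}, while the first-order
estimates of \cite{JPR,RSTZ} assume uniform smoothness of the discrete value
functions. For degenerate discrete Bellman equations, Krylov \cite{K06}
estimates differences of order one and two. Derivative bounds and error
expansions of all orders are known for \emph{linear} degenerate equations
\cite{TT,GK08,GK09}. The discretization of coupled forward-backward equations in
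\cite{BZ} does not allow the diffusion to depend on the martingale integrand,
which it does here.

The obstacle is already present in continuous time. When $\sigma$ is controlled,
the optimal feedback is a function of $D^2V$. A bound on $D^2V$ thus gives only
a bounded feedback, and one cannot go on differentiating the closed-loop
equation. For uniformly parabolic problems this gap is closed by the
Evans--Krylov theorem \cite{E,K82}. Without ellipticity, the closest result we
know is due to Li and Yu \cite{LY}. They prove classical solvability of the
Bellman equation, with two space derivatives, for linear dynamics and uniformly
convex costs. Their costs may grow quadratically, which ours may not. Higher
derivatives of degenerate Hamiltonian systems are used in \cite{BHTY} to obtain
classical solutions when the diffusion is uncontrolled.

We answer both questions for control-affine dynamics with unconstrained controls
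and smooth data, the coefficients being bounded and the costs Lipschitz in $x$.
We assume that $V(t,\cdot)$ is uniformly $C^{1,1}$ and that, for some $\lambda>0$
and some symmetric matrix field $S\in C_b^2$,
\begin{equation}\label{hess}
D^2V+S\ge\lambda I,\qquad f_{uu}-\sigma_u^\top S\sigma_u\ge\lambda I .
\end{equation}
Under these assumptions we prove the following.
\begin{enumerate}
\item For small steps the recursion has exactly one solution with controls in a
fixed large ball. All derivatives of this solution are bounded uniformly in the
step and in $n,m,d$. The value function and the optimal feedback are $C^\infty$
(Theorem \ref{main1}).
\item The computed feedback, adjoint variables and cost have expansions to every
order in the step (Theorem \ref{main2}). The leading term of the cost error is
explicit, and extrapolation yields any order of accuracy (Corollary \ref{rich}).
\end{enumerate}
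Condition \eqref{hess} is also necessary for $V$ to be smooth, with bounded
derivatives and a uniformly convex Hamiltonian. We verify it from the data for a
class of convex problems on every horizon, and for nonconvex problems on short
horizons if the Hamiltonian is uniformly convex for the terminal cost.
Gauss--Hermite quadrature is covered. Spatial interpolation is not.

The main step is a bound on the second derivative of the adjoint field. The
linearized Hamiltonian system has bounded energy, by the monotonicity argument
of \cite{PW}. The desired bound follows if this energy is \emph{small} on short
time intervals, as in the $\varepsilon$-regularity theory of elliptic systems
\cite{Gi}. The pigeonhole principle provides one band of time scales that
carries little energy. The key observation, Lemma \ref{band}, is that convexity
then forces the energy on \emph{all smaller} scales to be small as well. This
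takes the place of the Harnack inequality and needs no ellipticity. Once the
bounds are known, the expansion follows the classical pattern of \cite{St,TT}.

Section 2 fixes notation and standard tools. Section 3 describes the scheme and
proves the energy inequality. Section 4 contains the main theorems and their
proofs, and Section 5 discusses the hypothesis in examples.

\section{Preliminaries}

The following notation is used throughout.

$|\cdot|$: the Euclidean norm of vectors and of $n\times d$ matrices such as
$\sigma$. For linear maps on $\R^n$, and for derivatives regarded as multilinear
maps, it is the operator norm. By polarization, $|D^k\varphi|$ is at most
$k^k/k!$ times the supremum of $|D^k\varphi[e,\dots,e]|$ over unit vectors $e$.

$\|\varphi\|$, $\|\varphi\|_k$: the supremum norm, and
$\max_{a\le k}\|D^a\varphi\|$. For functions of $(t,x)$, the symbol $D$ acts on
$x$.

$C_b^\infty$: the smooth functions that are bounded together with each of their
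derivatives.

Inequalities between square matrices, symmetric or not, refer to their quadratic
forms. For $\eta\in\R^m$, $\sigma_u\eta$ is an $n\times d$ matrix, and
$\sigma_u^\top$, $\sigma_x^\top$ denote adjoint maps. If $\sigma^a$ are the
columns of $\sigma$, then
$D^2\psi[\sigma,\sigma]=\sum_aD^2\psi[\sigma^a,\sigma^a]$.

Put $\dt=T/N$, $t_j=j\dt$ and $\Delta W_j=\sqrt{\dt}\,\zeta_j$. Here
$\zeta,\zeta_1,\zeta_2,\dots$ are i.i.d.\ random vectors in $\R^d$ such that
\begin{equation}\label{zeta}
\zeta\overset{d}{=}-\zeta,\qquad \E[\zeta\zeta^\top]=I,\qquad
\|A\zeta\|_{L^p}\le K_p|A|\quad(A\in\R^{n\times d},\ p\ge2).
\end{equation}
The standard Gaussian law satisfies \eqref{zeta}, with $K_p$ independent of $n$
and $d$. So does a product Gauss--Hermite rule with a fixed number of nodes, at
least two, per coordinate. We write $\E_j$ for conditioning on
$\zeta_1,\dots,\zeta_j$.

\begin{lemma}\label{tools}
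The following hold with constants independent of $n$, $d$ and $N$.

(i) $|\E Y|^2+|\E[Y\zeta^\top]|^2\le\E|Y|^2$ for every random vector $Y\in L^2$.

(ii) If $\xi_{j+1}=\xi_j+\beta_j\dt+\alpha_j\Delta W_{j+1}$ with $\alpha,\beta$
adapted, then for $p\ge2$
\[
\Big\|\max_{i\le j\le l}|\xi_j-\xi_i|\Big\|_{L^p}\le
C_p\Big\|\Big(\dt\sum_{i\le j<l}(|\alpha_j|^2+|\beta_j|^2)\Big)^{1/2}\Big\|_{L^p}.
\]

(iii) $\|D^k\varphi\|\le C_k\|\varphi\|^{1/2}\|D^{2k}\varphi\|^{1/2}$. For $k=1$
this also holds for $\varphi\in C^{1,1}$.
\end{lemma}

These are Bessel's inequality, the Burkholder--Rosenthal inequality in Hilbert
space \cite{Pi}, and the Landau--Kolmogorov inequality applied on lines. Part
(ii) and Gronwall's lemma have a standard consequence. If the coefficients of an
Euler chain have bounded derivatives of orders $1,\dots,k$, then its first $k$
derivatives with respect to the initial point, in any unit direction, are bounded
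in every $L^p$.

The next lemma is the Feynman--Kac formula for possibly degenerate diffusions,
applied to $X$ and to the pair $(X,D_xX)$; see \cite[Chapter 2]{K80}.

\begin{lemma}\label{FK}
Let $b^*,\sigma^*,g\in C_b^\infty$, let $X^{t,x}$ be the diffusion with
coefficients $b^*,\sigma^*$, and put
$\mathcal Lw=\partial_tw+Dw\,b^*+\frac12D^2w[\sigma^*,\sigma^*]$. For scalar $g$,
the function $w=\E\int_t^Tg(s,X^{t,x}_s)ds$ solves $\mathcal Lw+g=0$. For
$\R^n$-valued $g$, the function
$w=\E\int_t^T(D_xX_s^{t,x})^\top g(s,X^{t,x}_s)ds$ solves
\begin{equation}\label{linsys}
\mathcal Lw+(b_x^*)^\top w+(\sigma_x^*)^\top(Dw\,\sigma^*)+g=0 .
\end{equation}
In both cases $w(T,\cdot)=0$ and $w\in C_b^\infty$, with bounds depending only on
$T$ and on the bounds for $b^*,\sigma^*,g$.
\end{lemma}

\section{The discrete recursive method}

We work under the following assumptions, in which $K$ and $\lambda$ are positive
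constants.

\begin{description}
\item[$(A1)$] The functions $b,\sigma,f,h$ are smooth, and $b,\sigma$ are affine
in $u$. On $\{|u|\le r\}$ their derivatives of order $k$ in $(t,x,u)$ are bounded
by a constant $K_{k,r}$. This is required for $k\ge0$ in the case of $b,\sigma$,
and for $k\ge1$ in the case of $f,h$.

\item[$(A2)$] $S(t,x)$ is a $C^2$ field of symmetric $n\times n$ matrices, bounded
by $K$ together with its first and second derivatives, and for all $t,x,u,\eta$
\[
f_{uu}(t,x,u)[\eta,\eta]-\ip{S(t,x)\sigma_u\eta}{\sigma_u\eta}\ge\lambda|\eta|^2 .
\]

\item[$(A3)$] For each $t$, $V(t,\cdot)$ is of class $C^{1,1}$, and almost
everywhere
\[
|DV|\le K,\qquad|D^2V|\le K,\qquad D^2V+S\ge\lambda I .
\]
\end{description}

By $(A1)$--$(A2)$ we have $f\ge-C'(1+|x|+|u|^2)$ for some $C'$, so $J$ is well
defined in $(-\infty,\infty]$. From now on, $C$ and $c$ denote positive constants
that depend only on $T,K,\lambda$, the $K_{k,r}$, the $K_p$, and the order of the
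derivative or expansion under discussion. The same applies to the meaning of
``small $\dt$'' and to the symbol $O(\cdot)$. \emph{None of these depends on $N$,
$n$, $m$ or $d$.} Define
\begin{align*}
H(t,x,u,p,q)&=\ip pb+\ip q\sigma+f,\\
G^\psi(t,x,u)&=\ip{D\psi}b+\tfrac12D^2\psi[\sigma,\sigma]+f,
\end{align*}
where $b,\sigma,f$ are evaluated at $(t,x,u)$, and write $G=G^V$.

\begin{remark}\label{nec}
Assumptions $(A2)$ and $(A3)$ imply
$G_{uu}=f_{uu}+\sigma_u^\top D^2V\sigma_u\ge\lambda I$. Conversely, suppose that
$(A1)$ holds, that $DV\in C_b^\infty$, and that $G_{uu}$ is uniformly positive.
Then $(A2)$--$(A3)$ hold with $S=\lambda I-D^2V$ for small $\lambda$. In view of
Theorem \ref{main1}, under $(A1)$ the existence of $S$ is therefore equivalent to
these two properties.
\end{remark}

The following is Scheme 3.5 of \cite{HJ}, with general increments \eqref{zeta}.

\begin{sch}\label{scheme}
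Set $P^N_N=Dh$. For $i=N-1,\dots,0$ and $x\in\R^n$, find $\phi_i^N(x)$,
$P_i^N(x)$ and $Q_i^N(x)$ from
\begin{equation}\label{step}
\left\{
\begin{array}{l}
X^+=x+b(t_i,x,\phi_i^N)\dt+\sigma(t_i,x,\phi_i^N)\sqrt{\dt}\,\zeta,\\[2pt]
Q_i^N=\E[P^N_{i+1}(X^+)\zeta^\top]/\sqrt{\dt},\\[2pt]
P_i^N=\E[P_{i+1}^N(X^+)]+H_x(t_i,x,\phi_i^N,P_i^N,Q_i^N)\dt,\\[2pt]
H_u(t_i,x,\phi_i^N,P_i^N,Q_i^N)=0 .
\end{array}\right.
\end{equation}
\end{sch}

Two costs are attached to the output. The first is computed during the same
sweep:
\begin{equation}\label{vN}
v_N^N=h,\qquad v_i^N(x)=f(t_i,x,\phi_i^N(x))\dt+\E[v_{i+1}^N(X^+)].
\end{equation}
The second is the true cost $J_i^N(x)=J(t_i,x;u^N)$ of applying
$u^N_t=\phi_j^N(X_{t_j})$ on $[t_j,t_{j+1})$ in \eqref{sde}. The superscript $N$
is dropped when no confusion can arise.

\subsection{One step of the scheme}

We call a field $\Psi\in C_b^\infty(\R^n;\R^n)$ \emph{regular at time $t$} if
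\begin{equation}\label{regular}
\|\Psi\|_1\le K+1,\qquad D\Psi+S(t,\cdot)\ge\tfrac\lambda2I .
\end{equation}
This puts no quantitative restriction on derivatives of order two or more.

\begin{lemma}\label{one}
Assume $(A1)$--$(A2)$. There is a constant $R$ with the following property for
small $\dt$. If $\Psi$ is regular at $t+\dt$, then system \eqref{step}, with $t$
and $\Psi$ in place of $t_i$ and $P_{i+1}^N$, has for each $x$ exactly one
solution $(\phi,P,Q)$ with $|\phi|\le R$. Write $P=\mathcal T_t\Psi$ and
$\theta(x)=(x,\phi(x),P(x),Q(x))$.

(i) The functions $\phi,P,Q$ belong to $C_b^\infty$ and are bounded by $C$. For
$k\ge1$ we have $\|D^k\theta\|\le C'(1+\|D^{k+1}\Psi\|)$, where $C'$ may also
depend on a bound for $\|\Psi\|_k$.

(ii) $\|P-\Psi\|_k\le C'\dt$ and
$|Q-D\Psi\,\sigma(t,x,\phi)|\le C'\sqrt{\dt}$, where $C'$ may also depend on a
bound for $\|\Psi\|_{k+2}$.

(iii) If $\hat\Psi$ is also regular at $t+\dt$, with solution
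$(\hat\phi,\hat P,\hat Q)$, then
\[
\|P-\hat P\|\le(1+C'\dt)\|\Psi-\hat\Psi\|,\qquad
\|\phi-\hat\phi\|+\|Q-\hat Q\|\le C\dt^{-1/2}\|\Psi-\hat\Psi\|,
\]
where $C'$ may also depend on a bound for $\|D^2\hat\Psi\|$.
\end{lemma}

\begin{proof}
Let $\epsilon=\sqrt{\dt}$. For $|u|\le R$ put $\bar x=x+\epsilon^2b$ and
$X^+=\bar x+\epsilon\sigma\zeta$, with coefficients evaluated at $(t,x,u)$. Set
$p(x,u)=\E\Psi(X^+)$ and $q(x,u)=\epsilon^{-1}\E[\Psi(X^+)\zeta^\top]$. Taylor's
formula gives
\begin{align}
q&=\int_0^1\E\big[D\Psi(\bar x+s\epsilon\sigma\zeta)\sigma\zeta\,\zeta^\top\big]ds,
\label{qform}\\
\frac{p-\Psi(x)}{\epsilon^2}&=\int_0^1\Big\{D\Psi(x+s\epsilon^2b)b
+(1-s)\E D^2\Psi(\bar x+s\epsilon\sigma\zeta)[\sigma\zeta,\sigma\zeta]\Big\}ds .
\label{pform}
\end{align}
Both expressions are smooth and even in $\epsilon$. In estimating \eqref{qform}
and its derivatives, the last factor $\zeta^\top$ is removed by Lemma
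\ref{tools}(i). In particular $|p|+|q|\le C$. Moreover
\[
p_u\eta=\epsilon\,\E\big[D\Psi(X^+)(\epsilon b_u\eta+\sigma_u\eta\,\zeta)\big],\qquad
q_u\eta=\E\big[D\Psi(X^+)(\epsilon b_u\eta+\sigma_u\eta\,\zeta)\zeta^\top\big].
\]
Hence $|p_u|\le C\epsilon$ and $|q_u|\le C$. Since
$\|S(t+\dt,X^+)-S(t,x)\|_{L^2}\le C\epsilon$, the second formula and
\eqref{regular} also give
\begin{equation}\label{qu}
\ip{q_u\eta}{\sigma_u\eta}\ge-\ip{S(t,x)\sigma_u\eta}{\sigma_u\eta}-C\epsilon|\eta|^2 .
\end{equation}

The third equation in \eqref{step} is linear in $P$. Its solution is
\[
\pi(x,u)=(I-\dt\,b_x^\top)^{-1}\big(p+\dt\,\sigma_x^\top q+\dt\,f_x\big),
\]
and $|\pi_u|\le C\epsilon$. The last equation becomes
$\Phi(x,u):=f_u+b_u^\top\pi+\sigma_u^\top q=0$. By \eqref{qu} and $(A2)$,
$\Phi_u\ge\frac\lambda2I$ on $\{|u|\le R\}$ once $\dt$ is small in terms of $R$.
Also $|\Phi(x,0)|\le C_0$, with $C_0$ independent of $R$. Fix $R=1+2C_0/\lambda$.
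Then $\ip{\Phi(x,u)}u>0$ for $|u|=R$. So $\Phi(x,\cdot)$ has a zero $\phi(x)$
inside the ball, and by strong monotonicity only one. It is smooth by the
implicit function theorem, and $|\Phi_u^{-1}|\le2/\lambda$.

By \eqref{qform}, the derivatives of order $k$ of $q,\pi,\Phi$ in $(x,u)$ are at
most $C'(1+\|D^{k+1}\Psi\|)$, and those of lower order are controlled by
$\|\Psi\|_k$. Differentiating $\Phi(x,\phi(x))=0$ gives (i). For $k=1$ we use
$|q_u|+|\pi_u|\le C$ here, so that the bound stays linear in $\|D^2\Psi\|$. Part
(ii) follows from (i), \eqref{qform} and \eqref{pform}.

For (iii), fix $x$ and let hats refer to $\hat\Psi$. Put $a=(p-\hat p)(x,\phi)$
and $z=(q-\hat q)(x,\phi)$. By Lemma \ref{tools}(i),
$|a|^2+\dt|z|^2\le\|\Psi-\hat\Psi\|^2$. Next,
\[
|(\pi-\hat\pi)(x,\phi)|\le(1+C\dt)|a|+C\dt|z|,\qquad
|\hat\Phi(x,\phi)|\le C(|a|+|z|).
\]
Strong monotonicity yields $|\phi-\hat\phi|\le C(|a|+|z|)$, and then
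$|Q-\hat Q|\le C(|a|+|z|)$. Because $\E\zeta=0$, a bound on $D^2\hat\Psi$
improves the estimates of $\hat p_u$ and $\hat\pi_u$ to $C'\dt$. Thus
\[
|P-\hat P|\le(1+C'\dt)|a|+C'\dt|z|\le(1+C''\dt)(|a|^2+\dt|z|^2)^{1/2},
\]
by the Cauchy--Schwarz inequality. This proves (iii).
\end{proof}

\subsection{The linearized Hamiltonian system}

We call an index $i$ \emph{regular} if the steps $N-1,\dots,i$ can be carried out
by Lemma \ref{one} and $P_j$ is regular at $t_j$ for all $j\ge i$. It will turn
out that every index is regular, but this is not yet known.

Fix a regular index $i$, a point $x$ and a unit vector $e$. Start the closed-loop
chain at $X_i=x+se$, and put $\Theta_j=\theta_j(X_j)=(X_j,u_j,Y_j,Z_j)$ for
$j<N$, and $Y_N=Dh(X_N)$. Then
\begin{equation}\label{ham}
\left\{
\begin{array}{l}
X_{j+1}=X_j+H_p(t_j,\Theta_j)\dt+H_q(t_j,\Theta_j)\Delta W_{j+1},\\[2pt]
Y_j=\E_jY_{j+1}+H_x(t_j,\Theta_j)\dt,\\[2pt]
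Z_j\dt=\E_j[Y_{j+1}\Delta W_{j+1}^\top],\qquad H_u(t_j,\Theta_j)=0 .
\end{array}\right.
\end{equation}
A superscript $(k)$ denotes the $k$-th derivative in $s$ at $s=0$. For fixed $N$
all such derivatives lie in every $L^p$, and \eqref{ham} may be differentiated.
Given $k\ge1$, write $w_j=\Theta_j^{(k)}=(\xi_j,\eta_j,y_j,z_j)$. Let $\nabla$ be
the derivative in $(x,u,p,q)$, and define remainders $\omega_j,\rho_j$ by
\[
(\nabla H(t_j,\Theta_j))^{(k)}=\nabla^2H(t_j,\Theta_j)w_j+\omega_j,\qquad
y_j=DP_j(X_j)\xi_j+\rho_j .
\]
They vanish for $k=1$. All derivatives of $H$ of positive order are bounded along
$\Theta_j$, by Lemma \ref{one}(i). With $S_j=S(t_j,X_j)$, set
\[
\mathcal E_j=\ip{y_j+S_j\xi_j}{\xi_j}-\gamma|y_j|^2,\qquad
\gamma=\frac{\lambda}{8(K+1)^2}.
\]

\begin{lemma}\label{energy}
Assume $(A1)$--$(A2)$. For small $\dt$ we have
$\mathcal E_j\ge\frac\lambda8|\xi_j|^2-C|\rho_j|^2$ and
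\begin{equation}\label{lyap}
\E_j\mathcal E_{j+1}\le(1+C\dt)\mathcal E_j-c\dt|w_j|^2
+C\dt(|\rho_j|^2+|\omega_j|^2).
\end{equation}
For $k=1$ it follows that
\begin{equation}\label{total}
\max_{i\le j\le N}\E|\xi_j|^2+\dt\sum_{i\le j<N}\E|w_j|^2\le C .
\end{equation}
For $k\ge2$ and $i\le l\le N$ it follows that
\begin{equation}\label{top}
|D^kP_i(x)[e,\dots,e]|^2\le C\E|\rho_l|^2
+C\dt\sum_{i\le j<l}\E\big[|\rho_j|^2+|\omega_j|^2\big].
\end{equation}
\end{lemma}

\begin{proof}
The lower bound follows from \eqref{regular} and the choice of $\gamma$. For
\eqref{lyap} we omit the index $j$, and write $\mathcal O$ for any quantity
bounded by
\[
C\dt\big[(|\xi|+|y|+|\omega|)(|w|+|\omega|)+\sqrt{\dt}\,|w|^2\big].
\]
By \eqref{ham}, $\xi_{j+1}=\xi+H_p^{(k)}\dt+H_q^{(k)}\Delta W_{j+1}$ and
$\E_jy_{j+1}=y-H_x^{(k)}\dt$. Using also $H_u^{(k)}=0$, we get
\[
\E_j\ip{y_{j+1}}{\xi_{j+1}}=\ip y\xi+\dt\big[\ip y{H_p^{(k)}}+\ip z{H_q^{(k)}}
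-\ip\xi{H_x^{(k)}}-\ip\eta{H_u^{(k)}}\big]+\mathcal O .
\]
In the bracket, the mixed derivatives of $H$ between $(x,u)$ and $(p,q)$ cancel.
Since $H$ is affine in $(p,q)$ and $H_{uu}=f_{uu}$, this leaves
\begin{equation}\label{e1}
\E_j\ip{y_{j+1}}{\xi_{j+1}}=\ip y\xi-\dt\,f_{uu}[\eta,\eta]+\mathcal O .
\end{equation}
Next, $H_q^{(k)}=\sigma_u\eta+O(|\xi|+|\omega|)$,
$|\E_j(S_{j+1}-S_j)|\le C\dt$ and $\E_j|S_{j+1}-S_j|^2\le C\dt$. Expanding and
using \eqref{zeta} with $p=2,4$ gives
\begin{equation}\label{e2}
\E_j\ip{S_{j+1}\xi_{j+1}}{\xi_{j+1}}=\ip{S_j\xi}\xi
+\dt\ip{S_j\sigma_u\eta}{\sigma_u\eta}+\mathcal O .
\end{equation}
Finally, Lemma \ref{tools}(i) gives
\begin{equation}\label{e3}
\E_j|y_{j+1}|^2\ge|y-H_x^{(k)}\dt|^2+\dt|z|^2=|y|^2+\dt|z|^2+\mathcal O .
\end{equation}
By \eqref{e1}--\eqref{e3}, $(A2)$ and Young's inequality,
\begin{align*}
\E_j\mathcal E_{j+1}&\le\mathcal E_j-\dt(\lambda|\eta|^2+\gamma|z|^2)+\mathcal O\\
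&\le\mathcal E_j-c\dt|w|^2+C\dt(|\xi|^2+|y|^2+|\omega|^2).
\end{align*}
Now $|y|\le(K+1)|\xi|+|\rho|$, and the lower bound on $\mathcal E_j$ controls
$|\xi|^2$. This proves \eqref{lyap}.

For $k=1$ we have $0\le\mathcal E_i\le C$, and iteration gives \eqref{total}. For
$k\ge2$ we have $\xi_i=0$, so $\mathcal E_i=-\gamma|D^kP_i(x)[e,\dots,e]|^2$.
Iterating up to $l$ and using $\mathcal E_l\ge-C|\rho_l|^2$ gives \eqref{top}.
\end{proof}

\section{Convergence analysis}

We can now state the main results.

\begin{theorem}\label{main1}
Assume $(A1)$--$(A3)$. There are $R$, $N_0$ and constants $C_k$, independent of
$n,m,d$, for which the following hold.

(i) For $N\ge N_0$, Scheme \ref{scheme} has exactly one solution with
$\max_i\|\phi_i^N\|\le R$. It satisfies
\[
\|\phi_i^N\|_k+\|P_i^N\|_k+\|Q_i^N\|_k\le C_k\qquad(k\ge0,\ 0\le i<N).
\]

(ii) $V$ is a $C^\infty$ solution of $\partial_tV+\min_uG(t,x,u)=0$ on
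$[0,T]\times\R^n$. The minimizer $\phi^*(t,x)$ is an optimal feedback. Both $DV$
and $\phi^*$ belong to $C_b^\infty$, with bounds independent of $n,m,d$.
\end{theorem}

Write $b^*,\sigma^*,G_{uu}^*$ for $b,\sigma,G_{uu}$ evaluated at $u=\phi^*(t,x)$,
and let $X^*$ be the optimal state started from $(t,x)$. Put $P^*=DV$,
$Q^*=D^2V\sigma^*$ and $v^*=J^*=V$.

\begin{theorem}\label{main2}
Assume $(A1)$--$(A3)$, and let $\varphi$ be any of $\phi,P,Q,v,J$. There are
functions $\varphi^{[1]},\varphi^{[2]},\dots$ in $C_b^\infty([0,T]\times\R^n)$,
independent of $N$, such that for every $r\ge0$, $N\ge N_0$ and $0\le i<N$
\begin{equation}\label{expansion}
\Big\|\varphi_i^N-\varphi^*(t_i,\cdot)-\sum_{a=1}^r\dt^a\varphi^{[a]}(t_i,\cdot)\Big\|
\le C\dt^{r+1}.
\end{equation}
For $\phi,P,Q$ this also holds in every norm $\|\cdot\|_k$. The constants do not
depend on $n,m,d$. Moreover
\begin{equation}\label{J1}
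J^{[1]}(t,x)=\frac14\,\E\int_t^T
G^*_{uu}[D\phi^*\sigma^*,D\phi^*\sigma^*](s,X_s^*)\,ds .
\end{equation}
\end{theorem}

By \eqref{J1}, the order one obtained in \cite{HJ} for the cost is exact unless
the optimal control has zero quadratic variation. Higher orders are reached by
combining several runs of the same scheme.

\begin{corollary}\label{rich}
Assume $(A1)$--$(A3)$ and fix $r\ge0$. Let $c_1,\dots,c_{r+1}$ solve
$\sum_ac_aa^{-k}=\delta_{k0}$ for $0\le k\le r$. For $\varphi=\phi,P,Q,v$ and
$N\ge\max(N_0,r+1)$,
\[
\max_{0\le i<N}\Big\|\sum_{a=1}^{r+1}c_a\varphi^{aN}_{ai}-\varphi^*(t_i,\cdot)\Big\|
\le CN^{-r-1}.
\]
Interpolate the extrapolated feedbacks in time by polynomials of degree $r$
through the $r+1$ nearest nodes. The resulting feedback, applied continuously in
time, has cost at most $V+CN^{-2r-2}$.
\end{corollary}

The proof has three parts. We first bound $D^2P_i$ at regular indices, then the
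higher derivatives, and finally we compare the scheme with $V$. These three parts
use only $(A1)$--$(A2)$, which are in force from now on, and $\dt$ is small.

\subsection{Second derivatives}

In this subsection $w_j=(\xi_j,\eta_j,y_j,z_j)$ is the \emph{first} derivative
along the chain started from $(i,x,e)$, where $i$ is regular. Put
\[
I(j,l)=\dt\sum_{j\le\nu<l}\E|w_\nu|^2,\qquad M_j=\|D^2P_j\| .
\]
We first show that small energy implies a bound on $M_j$.

\begin{lemma}\label{epsreg}
There are constants $\varepsilon_0>0$ and $C_*$ with the following property. Let
$i_0<l$ with $i_0$ regular. Suppose that $I(i,l)\le\varepsilon_0$ for every
starting triple $(i,x,e)$ with $i_0\le i<l$. Then
$\max_{i_0\le j\le l}M_j\le C_*(1+M_l)$.
\end{lemma}

\begin{proof}
Fix such a triple. Put $B=\dt\sum_{i\le j<l}|w_j|^2$ and
$\xi^*=\max_{i\le j\le l}|\xi_j|$. The Markov property and the linearity of $w$
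in the direction give
$\E_j[\dt\sum_{j\le\nu<l}|w_\nu|^2]\le\varepsilon_0|\xi_j|^2$. As in the energy
inequality of \cite{Ga}, it follows that
\[
\E B^2\le2\,\E\sum_{i\le j<l}\dt|w_j|^2\,\E_j\Big[\dt\sum_{j\le\nu<l}|w_\nu|^2\Big]
\le2\varepsilon_0\E[B\,\xi^{*2}].
\]
Hence $\|B\|_{L^2}\le2\varepsilon_0\|\xi^*\|_{L^4}^2$. By Lemma \ref{tools}(ii),
\[
\|\xi^*\|_{L^4}\le1+C\|B\|_{L^2}^{1/2}\le1+C\sqrt{\varepsilon_0}\,\|\xi^*\|_{L^4}.
\]
For small $\varepsilon_0$ we obtain $\|\xi^*\|_{L^4}\le2$ and
$\E[B\,\xi^{*2}]\le32\varepsilon_0$.

Let $M=\max_{i_0\le j\le l}M_j$, which is finite. The remainders of order $k=2$
are
\[
\rho_j=D^2P_j(X_j)[\xi_j,\xi_j],\qquad \omega_j=\nabla^3H(t_j,\Theta_j)[w_j,w_j].
\]
For $j<l$, Lemma \ref{one}(i) gives $|\xi_j|\le|w_j|\le C(1+M)|\xi_j|$. Therefore
$|\rho_j|+|\omega_j|\le C(1+M)|\xi_j||w_j|$, and \eqref{top} yields
\[
|D^2P_i(x)[e,e]|^2\le CM_l^2\,\E\xi^{*4}+C(1+M)^2\E[B\,\xi^{*2}]
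\le CM_l^2+C\varepsilon_0(1+M)^2 .
\]
Take the supremum over $(i,x,e)$. If $\varepsilon_0$ is small, the last term can
be absorbed.
\end{proof}

The next lemma passes smallness of the energy from a later interval to the whole
interval before it. The only second derivative that it involves is the one at the
final time.

\begin{lemma}\label{band}
There are constants $\tau_0>0$ and $C_1$ such that, for $i\le j\le l\le N$ with
$t_l-t_i\le\tau_0$,
\[
I(i,j)\le C_1\delta,\qquad\text{where}\quad
\delta=I(j,l)^{1/2}+(t_l-t_i)^{1/2}+M_l(t_j-t_i)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\Pi=\E_j[DP_l(X_l)]$. By the Markov property $\Pi=\Lambda(X_j)$ for a
deterministic matrix field $\Lambda$, and $|\Lambda|\le K+1$. By \eqref{total},
applied to chains started at $j$, the field $\Lambda$ has Lipschitz constant at
most $CM_l$. Let $\bar\Pi=\Lambda(x)$. The coefficients of the chain are bounded,
so $\|X_j-x\|_{L^2}\le C(t_j-t_i)^{1/2}$. Consequently
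\begin{equation}\label{b1}
\|\Pi-\bar\Pi\|_{L^2}+\|S_j-S_i\|_{L^2}\le C\delta .
\end{equation}
By \eqref{ham} and $y_l=DP_l(X_l)\xi_l$,
\[
y_j-\Pi\xi_j=\E_j\Big[DP_l(X_l)(\xi_l-\xi_j)
+\dt\sum_{j\le\nu<l}H_x(t_\nu,\Theta_\nu)^{(1)}\Big].
\]
Lemma \ref{tools}(ii) and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{b2}
\|y_j-\Pi\xi_j\|_{L^2}\le CI(j,l)^{1/2}\le C\delta .
\end{equation}
Only the drift terms change the means of $\xi$ and $y$. So by \eqref{total},
\begin{equation}\label{b3}
|\E\xi_j-e|+|\E y_j-y_i|\le C(t_j-t_i)^{1/2}\le C\delta .
\end{equation}
Combining \eqref{b1}--\eqref{b3} with $\|\xi_j\|_{L^2}\le C$, we find
\begin{equation}\label{b4}
|y_i-\bar\Pi e|\le C\delta .
\end{equation}

Consider the bounded symmetric matrices
\[
A=\tfrac12(\Pi+\Pi^\top)+S_j-\gamma\Pi^\top\Pi,\qquad
\bar A=\tfrac12(\bar\Pi+\bar\Pi^\top)+S_i-\gamma\bar\Pi^\top\bar\Pi .
\]
The second is deterministic, and $\|A-\bar A\|_{L^2}\le C\delta$ by \eqref{b1}.
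By \eqref{regular}, $\Pi+\E_jS_l\ge\frac\lambda2I$. Also
$|\E_jS_l-S_j|\le C\sqrt{\tau_0}\le\lambda/4$ for small $\tau_0$, and
$\gamma|\Pi|^2\le\lambda/8$. Thus $A\ge0$, which implies
\[
\ip{A\xi_j}{\xi_j}\ge2\ip{Ae}{\xi_j}-\ip{Ae}e .
\]
The right side is affine in $\xi_j$, so the $L^2$ bound on $\xi_j$ suffices to
replace $A$ by $\bar A$ in its expectation. Using \eqref{b2}, then \eqref{b1} and
\eqref{b3}, and finally \eqref{b4}, we obtain
\[
\E\mathcal E_j\ge\E\ip{A\xi_j}{\xi_j}-C\delta\ge\ip{\bar Ae}e-C\delta
\ge\mathcal E_i-C\delta .
\]
On the other hand, summing \eqref{lyap} and using \eqref{total} gives
\[
cI(i,j)\le\mathcal E_i-\E\mathcal E_j+C(t_j-t_i).
\]
The two inequalities prove the lemma.
\end{proof}

\begin{proposition}\label{second}
We have $M_i\le C$ for every regular index $i$.
\end{proposition}

\begin{proof}
For $s\ge0$, let $\mathcal M(s)$ be the supremum of $M_i$ over all regular indices
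with $T-t_i\le s$. This supremum is taken over all $N$ with small $\dt$, all
dimensions, and all data satisfying $(A1)$, $(A2)$ and \eqref{zeta} with the given
constants. We must show that $\mathcal M(T)<\infty$.

By Lemma \ref{one}(i), $\|P_j\|_k$ is bounded in terms of $\|P_{j+1}\|_{k+1}$.
Iterating from $P_N=Dh$ shows that any bounded range of $N$ contributes a finite
amount to $\mathcal M(T)$. We may therefore discard such ranges.

Lemma \ref{band} with $j=l=N$ gives $I(i,N)\le C(T-t_i)^{1/2}$ when
$T-t_i\le\tau_0$. By Lemma \ref{epsreg}, $\mathcal M(s)$ is finite for small
$s>0$. Let
\[
s^*=\sup\{s\le T:\mathcal M(s)<\infty\}>0,\qquad t^*=T-s^* .
\]
It is enough to find $\tau>0$ with $\mathcal M(s^*+\tau)<\infty$.

Put $\delta_0=\varepsilon_0/(3C_1)$. By \eqref{total} there is a fixed integer $L$
such that always $I(i,N)\le L\delta_0^2$. Choose $\tau_1\in(0,s^*]$ with
$3\tau_1\le\min(\tau_0,\delta_0^2)$. Then choose $\tau_2,\dots,\tau_{L+1}>0$
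successively so that
\[
\tau_{a+1}\le\tau_a/2,\qquad
\mathcal M(s^*-\tau_a)\sqrt{3\tau_{a+1}}\le\delta_0 .
\]
This is possible because $\mathcal M(s^*-\tau_a)$ is finite. Put
$\tau=\tau_{L+1}$ and assume $\dt\le\tau$. Let $l_a$ be the first index with
$t_{l_a}\ge t^*+\tau_a$, so that $l_{L+1}\le\dots\le l_1\le N$.

Take any triple $(i,x,e)$ with $i$ regular, $i<l_{L+1}$ and $t_i\ge t^*-\tau$.
Then $t_{l_a}-t_i\le3\tau_a$ for all $a$. The $L$ intervals $[l_{a+1},l_a)$ are
disjoint, so one of them satisfies $I(l_{a+1},l_a)\le\delta_0^2$. Apply Lemma
\ref{band} with $j=l_{a+1}$ and $l=l_a$. Since
$M_{l_a}\le\mathcal M(s^*-\tau_a)$, each of the three terms of $\delta$ is at most
$\delta_0$. Hence
\[
I(i,l_{L+1})\le I(i,l_{a+1})\le3C_1\delta_0=\varepsilon_0 .
\]
The chosen $a$ depends on the triple, but this conclusion does not. Lemma
\ref{epsreg} with $l=l_{L+1}$ now gives
$M_i\le C_*(1+\mathcal M(s^*-\tau))$ for all these $i$. For regular
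$i\ge l_{L+1}$ we have $M_i\le\mathcal M(s^*-\tau)$ by definition. Thus
$\mathcal M(s^*+\tau)<\infty$.
\end{proof}

\subsection{Higher derivatives}

\begin{proposition}\label{higher}
For every $k$ and every regular index $i$, we have $\|P_i\|_k\le C_k$.
\end{proposition}

\begin{proof}
The cases $k\le2$ are settled. Let $k\ge3$ and assume the claim for $k-1$. Let
$i_0<l$ with $i_0$ regular, and put
\[
\tau=t_l-t_{i_0},\qquad M=\max_{i_0\le j\le l}\|D^kP_j\| .
\]
By Lemma \ref{one}(i), for $i_0\le j<l$ the derivatives of $\theta_j$ of orders
$1,\dots,k-2$ are bounded by $C$, and the one of order $k-1$ by $C(1+M)$.

Consider a chain started from $(i,x,e)$ with $i_0\le i<l$. For $1\le a\le k-2$,
the variables $X_j^{(a)}$ and $\Theta_j^{(a)}$ are bounded in every $L^p$. The
process $X^{(k-1)}$ starts at zero. It solves a linear recursion with bounded
coefficients, whose source terms have $L^p$ norms at most $C(1+M)$. By Lemma
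\ref{tools}(ii) and Gronwall's lemma,
\[
\|X_j^{(k-1)}\|_{L^p}\le C(1+M)\sqrt\tau\quad(j\le l),\qquad
\|\Theta_j^{(k-1)}\|_{L^p}\le C(1+M)\quad(j<l).
\]
By the Fa\`a di Bruno formula, $\omega_j$ is a sum of bounded multilinear
expressions in $\Theta_j^{(1)},\dots,\Theta_j^{(k-1)}$. The same is true of
$\rho_j-D^kP_j(X_j)[X_j^{(1)},\dots,X_j^{(1)}]$, with $X_j$ in place of
$\Theta_j$. Since $2(k-1)>k$, each expression contains at most one factor of
order $k-1$. Hence
\[
\|\omega_j\|_{L^2}\le C(1+M),\qquad
\|\rho_j\|_{L^2}\le C(1+\|D^kP_j\|)+C(1+M)\sqrt\tau .
\]
Inserting these bounds in \eqref{top} and taking suprema gives
\[
M\le C(1+\|D^kP_l\|)+C(1+M)\sqrt\tau .
\]
For $\tau$ below a fixed constant $\bar\tau$, the last term is absorbed. If
$\dt\le\bar\tau/2$, the regular indices are covered by a bounded number of such
intervals, starting from $P_N=Dh$. Otherwise $N$ is bounded, and Lemma
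\ref{one}(i) suffices.
\end{proof}

\subsection{Comparison with the value function}

The field $P_j$ need not be a gradient. The next lemma shows that it is close to
the gradient of the cost \eqref{vN}. As in \cite[Lemma 3.3]{HJ}, the reason is
that the derivative of the feedback is multiplied by $H_u=0$.

\begin{lemma}\label{compare}
Let $i$ be regular, and let $\tilde v$ be the piecewise linear interpolation in
time of $v_i,\dots,v_N$. The functions $D^k\tilde v$, $k\ge1$, are bounded and
Lipschitz in time, with constants $C_k$. For $j\ge i$,
\begin{equation}\label{c1}
\|Dv_j-P_j\|\le C\dt,\qquad\|D^2v_j-DP_j\|\le C\sqrt{\dt}.
\end{equation}
On $[t_i,T]\times\R^n$ we have
\begin{equation}\label{c2}
\big|\partial_t\tilde v+\min_uG^{\tilde v}(t,x,u)\big|\le C\dt,\qquad
|\tilde v-V|\le C\dt .
\end{equation}
\end{lemma}

\begin{proof}
By Proposition \ref{higher} and Lemma \ref{one}(i), all derivatives of $\phi_j$
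and of the closed-loop coefficients are uniformly bounded. The bounds on $D^kv_j$
follow by differentiating the chain. Formula \eqref{pform}, applied to $v_{j+1}$,
then gives $\|D^k(v_j-v_{j+1})\|\le C\dt$ for $k\ge1$.

Let $F_j(x)$ denote $X^+$ in \eqref{step}, and put
$f_j(x)=f(t_j,x,\phi_j(x))$ and $\bar P_j=\E P_{j+1}(F_j)=P_j+O(\dt)$. Then
\begin{align*}
\dt\,Df_j+\E[DF_j^\top P_{j+1}(F_j)]
&=\bar P_j+\dt\,(H_x+D\phi_j^\top H_u)(t_j,x,\phi_j,\bar P_j,Q_j)\\
&=P_j+O(\dt^2).
\end{align*}
The gradient $Dv_j$ satisfies the same recursion without an error term. Since
$\E|DF_je|^2\le1+C\dt$ for unit $e$, we obtain
\[
\|Dv_j-P_j\|\le(1+C\dt)\|Dv_{j+1}-P_{j+1}\|+C\dt^2 .
\]
This proves the first bound in \eqref{c1}. The second follows from Lemma
\ref{tools}(iii).

Let $t\in(t_j,t_{j+1})$. By \eqref{vN}, and by the evenness of \eqref{pform} in
$\epsilon$,
\begin{equation}\label{c3}
\partial_t\tilde v+G^{\tilde v}(t,x,\phi_j(x))=O(\dt).
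\end{equation}
By \eqref{c1} and \eqref{regular}, $D^2\tilde v+S\ge0$. So $(A2)$ gives
$G^{\tilde v}_{uu}\ge\lambda I$ for \emph{all} $u\in\R^m$. By \eqref{c1}, Lemma
\ref{one}(ii) and the last equation in \eqref{step},
\begin{equation}\label{c4}
G_u^{\tilde v}(t,x,\phi_j(x))
=H_u(t,x,\phi_j,D\tilde v,D^2\tilde v\,\sigma)=O(\sqrt{\dt}).
\end{equation}
Thus $\phi_j(x)$ minimizes $G^{\tilde v}(t,x,\cdot)$ up to $O(\dt)$, which proves
the first bound in \eqref{c2}.

Since $D\tilde v$ and $D^2\tilde v$ are bounded, It\^o's formula gives, for every
admissible control,
\begin{equation}\label{verif}
J(t,x;u)=\tilde v(t,x)+\E\int_t^T
\big[\partial_t\tilde v(s,X_s)+G^{\tilde v}(s,X_s,u_s)\big]ds .
\end{equation}
Hence $V\ge\tilde v-C\dt$. The Lipschitz feedback $u_s=\phi_j(X_s)$ on
$[t_j,t_{j+1})$, together with \eqref{c3}, gives $V\le\tilde v+C\dt$.
\end{proof}

\subsection{Proof of the main results}

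\begin{proof}[Proof of Theorem \ref{main1}]
The index $N$ is regular by $(A3)$ at $t=T$. Suppose that $i\ge1$ is regular. By
\eqref{c2}, $(A3)$ and Lemma \ref{tools}(iii),
$\|Dv_i-DV(t_i,\cdot)\|\le C\sqrt{\dt}$. By \eqref{c1}, the same bound holds for
$P_i-DV(t_i,\cdot)$. Let $\kappa=\dt^{1/4}$. Since $\|D^2P_i\|\le C$, for each
unit vector $e$ we have
\[
DP_i(x)e=\frac{P_i(x+\kappa e)-P_i(x)}\kappa+O(\kappa)
=\frac{DV(t_i,x+\kappa e)-DV(t_i,x)}\kappa+O(\kappa).
\]
Together with $(A3)$ and the Lipschitz continuity of $S$, this yields
\[
\|P_i\|_1\le K+C\kappa,\qquad DP_i+S(t_i,\cdot)\ge(\lambda-C\kappa)I .
\]
Lemma \ref{one} defines $P_{i-1}$, and $\|P_{i-1}-P_i\|_1\le C\dt$ by Proposition
\ref{higher}. None of these constants depends on $i$. So for $N\ge N_0$ the field
$P_{i-1}$ is regular at $t_{i-1}$. By induction every index is regular. Part (i)
now follows from Lemma \ref{one} and Proposition \ref{higher}.

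By Lemma \ref{compare}, $\tilde v\to V$ uniformly as $N\to\infty$. Lemma
\ref{tools}(iii), applied to differences of two approximations, shows that all
space derivatives converge uniformly. Hence the functions $D^kV$, $k\ge1$, exist,
are bounded by $C_k$, and are Lipschitz in $t$. We have $G_{uu}\ge\lambda I$, and
the minimizer $\phi^*$ satisfies $|\phi^*|\le R$ by \eqref{c4}. Passing to the
limit in \eqref{c2} gives
\[
V(t,x)=h(x)+\int_t^TG(s,x,\phi^*(s,x))\,ds .
\]
By the implicit function theorem, $\phi^*$ is a smooth function of
$(t,x,DV,D^2V)$. Repeated differentiation of the last equation therefore gives
the time derivatives of all orders, with the stated bounds. Finally,
\eqref{verif} holds with $V$ in place of $\tilde v$, and shows that $\phi^*$ is
optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
We may assume that $\dt$ is small in terms of $r$, since any bounded range of $N$
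is covered by enlarging $C$.

First we construct the coefficients for $P$. Given
$P^{[1]},\dots,P^{[r]}\in C_b^\infty$ vanishing at $T$, put
\[
\hat P=P^*+\sum_{a=1}^r\dt^aP^{[a]}.
\]
For small $\dt$, $\hat P(t,\cdot)$ is regular at $t$. Apply one step of the scheme
to $\hat P(t+\dt,\cdot)$. Let $\hat\phi$ and $\hat Q$ be the resulting control and
matrix, and let
\[
\mathcal D=\dt^{-1}\big(\mathcal T_t\hat P(t+\dt,\cdot)-\hat P(t,\cdot)\big)
\]
be the defect. By \eqref{qform}, \eqref{pform} and the implicit function theorem,
$\hat\phi$, $\hat Q$ and $\mathcal D$ are smooth in $(t,x,\epsilon)$ with bounded
derivatives, and they are even in $\epsilon=\sqrt{\dt}$. So they have Taylor
expansions in powers of $\dt$, with coefficients in $C_b^\infty$.

At $\epsilon=0$, the quotient $(\mathcal T_t\Psi-\Psi)/\dt$ becomes
\[
\mathcal F(\Psi)=D\Psi\,b+\tfrac12D^2\Psi[\sigma,\sigma]
+H_x(t,x,u,\Psi,D\Psi\,\sigma),
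\]
where $u$ solves $H_u(t,x,u,\Psi,D\Psi\,\sigma)=0$. For $\Psi=DV$ and arbitrary
$u$, these two expressions are $G_x$ and $G_u$. Thus the leading terms of
$\hat\phi$ and $\hat Q$ are $\phi^*$ and $Q^*$. The leading term of $\mathcal D$
is the gradient of $\partial_tV+\min_uG$, which is zero.

Now linearize $\mathcal F$ at $DV$ in a direction $w$. The variation $\delta u$ of
the control satisfies
\[
G^*_{uu}\delta u=-b_u^\top w-\sigma_u^\top(Dw\,\sigma^*).
\]
Differentiating $G_u(t,x,\phi^*)=0$ in $x$ shows that its contribution to
$\mathcal F$ is
\[
-(D\phi^*)^\top G^*_{uu}\delta u
=(D\phi^*)^\top\big(b_u^\top w+\sigma_u^\top(Dw\,\sigma^*)\big).
\]
It follows that the coefficient of $\dt^a$ in $\mathcal D$ is the left side of
\eqref{linsys} with $w=P^{[a]}$. The source $g\in C_b^\infty$ depends only on
$P^*,P^{[1]},\dots,P^{[a-1]}$. By Lemma \ref{FK} we can choose the $P^{[a]}$
successively, independently of $r$, so that these coefficients vanish. Then
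$\mathcal D=O(\dt^{r+1})$.

Next we use stability. Lemma \ref{one}(iii) gives
\[
\|P_i-\hat P(t_i,\cdot)\|\le(1+C\dt)\|P_{i+1}-\hat P(t_{i+1},\cdot)\|+C\dt^{r+2}.
\]
Therefore $\|P_i-\hat P(t_i,\cdot)\|\le C\dt^{r+1}$. By the same lemma,
$\phi_i-\hat\phi(t_i,\cdot)$ and $Q_i-\hat Q(t_i,\cdot)$ are $O(\dt^{r+1/2})$.
Apply this with $2r+2$ in place of $r$. The three differences are then
$O(\dt^{2r+2})$, and all their derivatives are bounded by Theorem \ref{main1}. By
Lemma \ref{tools}(iii) they are $O(\dt^{r+1})$ in every norm $\|\cdot\|_k$.
Discarding the terms of order above $r$ proves \eqref{expansion} for $\phi,P,Q$.

It remains to treat the costs. Both $v_i$ and $J_i$ satisfy a backward recursion
$\psi_i(x)=\mathcal A_i^{\phi_i(x)}\psi_{i+1}(x)$. Here $\mathcal A_i^u\psi$ is
the running cost of one step with the constant control $u$, plus the expectation
of $\psi$ after that step. The step is an Euler step for $v$ and follows
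\eqref{sde} for $J$. In both cases $\mathcal A_i^u$ is nonexpansive in the
supremum norm. Take $\hat\psi=V+\sum_{a=1}^r\dt^a\psi^{[a]}$, with
$\psi^{[a]}\in C_b^\infty$ vanishing at $T$. The defect
\[
\dt^{-1}\big(\mathcal A_i^u\hat\psi(t_{i+1},\cdot)-\hat\psi(t_i,\cdot)\big)
\]
expands in powers of $\dt$, with coefficients that are $C_b^\infty$ in
$(t_i,x,u)$ for $|u|\le R$. For $v$ this follows from \eqref{pform}. For $J$,
repeated use of It\^o's formula shows that the defect is
\begin{equation}\label{ito}
\sum_{a=0}^r\frac{\dt^a}{(a+1)!}(\mathcal L^u)^a(\mathcal L^u\hat\psi+f)
+O(\dt^{r+1}),
\end{equation}
where $\mathcal L^u$ is the space-time generator for the constant control $u$.

Insert $u=\phi_i(x)$ and the expansion already proved for it. The leading term of
the defect vanishes by the Bellman equation. The coefficient of $\dt^a$ is
$\mathcal L\psi^{[a]}+g_a$, where $g_a\in C_b^\infty$ involves only those
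$\psi^{[a']}$ with $a'<a$. Lemma \ref{FK} lets us cancel these coefficients
successively. The defect is then $O(\dt^{r+1})$, and nonexpansiveness gives
\eqref{expansion} for $v$ and $J$.

Finally, $\mathcal L^uV+f=G(t,x,u)-G(t,x,\phi^*)$ vanishes to second order on the
set $\{u=\phi^*(t,x)\}$. So \eqref{ito} gives, in the case of $J$,
\[
g_1=\tfrac12\,\mathcal L^u(\mathcal L^uV+f)\big|_{u=\phi^*}
=\tfrac14\,G^*_{uu}[D\phi^*\sigma^*,D\phi^*\sigma^*].
\]
This proves \eqref{J1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rich}]
The weights cancel the terms of orders $1,\dots,r$ in \eqref{expansion}. Since
$\phi^*$ is smooth in time, the interpolated feedback $\tilde\phi$ satisfies
$\|\tilde\phi-\phi^*\|\le CN^{-r-1}$. It is Lipschitz in $x$ by Theorem
\ref{main1}. By \eqref{verif} for $V$, its cost exceeds $V$ by
\[
\E\int_t^T\big[G(s,X_s,\tilde\phi)-G(s,X_s,\phi^*)\big]ds
\le C\|\tilde\phi-\phi^*\|^2 ,
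\]
which is the claim.
\end{proof}

\section{Examples}

The first three examples give situations in which $(A2)$--$(A3)$ can be checked.
The last shows that a $C^{1,1}$ bound alone is not enough. All four are
analytical, and $(A1)$ is assumed in each.

\begin{example}[Convex problems with a nonlinear factor]\label{ex1}\rm
Let $x=(x^1,x^2)$ and
\[
\left\{
\begin{array}{l}
dX^1=b^1(t,X^1)\,dt+\sigma^1(t,X^1)\,dW,\\[2pt]
dX^2=\big(b^2(t,X^1)+B(t)u\big)dt+\big(\sigma^2(t,X^1)+\Sigma(t)u\big)dW .
\end{array}\right.
\]
The factor $X^1$ may be absent. Suppose that $h$ is convex in $x^2$ and that
$f-\frac{\lambda_0}2|u|^2$ is convex in $(x^2,u)$ for some $\lambda_0>0$. Suppose
also that $f_x$ and the Hessian of $f$ in $(x,u)$ are globally bounded. Then
$(A2)$--$(A3)$ hold for every $T$.

Indeed, $V$ is finite because $J$ is coercive in $u$. Differentiate $J$ along a
line $(x+se,u+s\upsilon)$. The first derivative of $X$ has two parts. One is
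$O(|e^1|)$ in $L^2$. The other has zero first component and is
$O(|e^2|+\|\upsilon\|_{L^2})$. The second derivative of $X$ is $O(|e^1|^2)$.
Convexity therefore gives, for every $\varepsilon>0$,
\begin{align*}
J''&\ge\lambda_0\|\upsilon\|_{L^2}^2-C|e^1|\big(|e^1|+|e^2|+\|\upsilon\|_{L^2}\big)\\
&\ge-C_\varepsilon|e^1|^2-\varepsilon|e^2|^2 .
\end{align*}
Partial minimization preserves convexity, so
$V+\frac12(C_\varepsilon|x^1|^2+\varepsilon|x^2|^2)$ is convex. For $\upsilon=0$
we have $|J'|\le C|e|$ and $J''\le C|e|^2$, so $V$ is also Lipschitz and
semiconcave. Take
$S=\operatorname{diag}((C_\varepsilon+\varepsilon)I,\,2\varepsilon I)$, with
$\varepsilon$ so small that $2\varepsilon\sup_t|\Sigma(t)|^2\le\lambda_0/2$.
\end{example}

\begin{example}[Short horizons]\rm
Suppose that $f_{uu}+\sigma_u^\top D^2h\,\sigma_u\ge\lambda_0I$ everywhere, with
$\lambda_0>0$. Then $(A2)$ holds with $S=\lambda I-D^2h$ for small $\lambda$ and
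large $K$, and the index $N$ is regular. Proposition \ref{higher} and Lemma
\ref{one}(ii) give $\|P_i-Dh\|_1\le C(T-t_i)$ as long as $i+1$ is regular. Hence
all indices with $T-t_i$ below a fixed constant are regular. Passing to the limit
with Lemma \ref{compare} gives $\|DV(t,\cdot)-Dh\|_1\le C(T-t)$ there. So $(A3)$
holds, with a smaller $\lambda$, on some interval $[T-\tau,T]$.
\end{example}

\begin{example}[One Brownian motion, quadratic control cost]\rm
Let $d=1$, let $f_{uu}$ be independent of $u$, and let $V(t,\cdot)$ be $C^{1,1}$
with $|DV|,|D^2V|\le K$. Then the Legendre condition
\[
f_{uu}+\sigma_u^\top D^2V\sigma_u\ge\lambda_0I\quad\text{a.e.},\qquad\lambda_0>0,
\]
already implies $(A2)$--$(A3)$. To see this, define $S$ by
\[
\ip{Se}e=\min_\eta\Big\{f_{uu}[\eta,\eta]-\tfrac{\lambda_0}2|\eta|^2
+L|e-\sigma_u\eta|^2\Big\}.
\]
For $L\ge K$ the expression is uniformly convex in $\eta$, so $S\in C_b^\infty$.
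Taking $e=\sigma_u\eta$ gives $(A2)$. For general $e$, let $\eta$ be the minimizer
and put $e'=e-\sigma_u\eta$. Then, for large $L$,
\[
\ip{(D^2V+S)e}e\ge\tfrac{\lambda_0}2|\eta|^2-2K|\sigma_u\eta||e'|+(L-K)|e'|^2
\ge c|e|^2 .
\]
\end{example}

\begin{example}[The threshold cannot be crossed]\rm
Let $n=m=d=1$, $dX=u\,dW$, $f=\frac12u^2+\frac14u^4$ and
$h=(1+\varepsilon)\cos x$, with $\varepsilon>0$. Put $U(s,x)=V(T-s,x)$. This
function is Lipschitz in $x$, and $U_{xx}\le1+\varepsilon$. We have
\[
\min_u\big\{\tfrac12u^2h''(x)+f(u)\big\}=-\chi(x),\qquad
\chi(x)=\tfrac14\big((1+\varepsilon)\cos x-1\big)_+^2\le\tfrac14\varepsilon^2 .
\]
It\^o's formula gives $U(s',\cdot)\ge h-s'\varepsilon^2/4$. By dynamic programming
and the constant control $\sqrt\varepsilon$,
\[
U(s,x)-s'\varepsilon^2/4\le U(s+s',x)
\le\E U(s,x+\sqrt\varepsilon W_{s'})+s'f(\sqrt\varepsilon).
\]
Letting $s'\downarrow0$ gives $U_{xx}\ge-1-\varepsilon$ in the sense of
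distributions. Thus $V$ is $C^{1,1}$ in space, and \eqref{hess} holds with $S=1$
and $\lambda=-\varepsilon$.

Controls that are optimal up to $s^2$ satisfy $\E\int|u|^2dt=O(s)$. It\^o's
formula and constant controls then give $U(s,x)=h(x)-s\chi(x)+o(s)$. Since $\chi$
is not of class $C^2$, $DV$ does not belong to $C_b^\infty([0,T]\times\R)$. So the
positive margin $\lambda$ cannot be replaced by any negative one, however small.
\end{example}

\section{Conclusion}

For smooth control-affine problems satisfying $(A1)$--$(A3)$, the regularity that
the error analysis of the discrete recursive method takes as a hypothesis is a
consequence of a bound on the Hessian of the value function. No ellipticity is
needed, and the bounds do not depend on the dimensions. The scheme has an error
expansion to every order, so extrapolation turns it into a method of arbitrarily
high order in time. The constants come from the continuation argument in
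Proposition \ref{second}, and we have no useful estimate of their size. Control
constraints, coefficients that grow in the state, costs of quadratic growth in the
state, and spatial interpolation are not covered.

\end{document}
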